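# On necessary and sufficient conditions for the asymptotic equivalence of three kernel density estimators for circular data

Claude

*Autonomous unpublished manuscript*

**Abstract**

A bounded symmetric probability density $K$ on the real line generates three density estimators for circular data: the wrapped, the Parzen–Rosenblatt type and the standard kernel estimator. For each pair, we find all such kernels for which the two estimators, used with a common bandwidth, have asymptotically the same mean integrated squared error (MISE). The wrapped and Parzen–Rosenblatt type estimators are equivalent if and only if $K$ is in the domain of attraction of the normal law. For the standard and Parzen–Rosenblatt type estimators, one local condition on the tail of $K$ must be added. The wrapped and standard estimators are equivalent if and only if $K$ is in the domain of attraction of the normal or the Cauchy law and satisfies two local conditions. The local conditions hold for every ultimately nonincreasing kernel. For each pair, equivalence at one cardioid density implies equivalence uniformly over all square integrable densities and all sample sizes. Under the local conditions, we also obtain MISE expansions in every stable domain of attraction and rank the estimators at smooth densities.

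KEYWORDS: Circular data; Density estimation; Mean integrated squared error; Domain of attraction; Mercerian theorem.

AMS 2020 SUBJECT CLASSIFICATIONS: 62H11, 62G07, 40E05

## 1 Introduction

Let $X_1,\dots,X_n$ be independent angles with a common square integrable density $f$, which we regard as a $2\pi$-periodic function. Throughout the paper, a *kernel* is a bounded symmetric probability density $K$ on $\mathbb R$, and $K_h(x)=h^{-1}K(x/h)$ for $h>0$. We consider the estimators

$$\hat f_e(\theta)=\frac1n\sum_{i=1}^n\delta_h^e(\theta-X_i),\qquad e\in\{\mathrm{WK},\mathrm{PR},\mathrm{ST}\},\tag{1}$$

where the periodic functions $\delta_h^e$ are given, for $-\pi\le y<\pi$, by

$$\delta_h^{\rm WK}(y)=\sum_{j\in\mathbb Z}K_h(y+2\pi j),\qquad \delta_h^{\rm PR}(y)=\frac{K_h(y)}{N_h^{\rm PR}},\qquad \delta_h^{\rm ST}(y)=\frac{K_h(2\sin(y/2))}{N_h^{\rm ST}}.$$

The constants $N_h^e$ make these functions integrate to one, and we put $N_h^{\rm WK}=1$. The first estimator is the wrapped kernel estimator. The second is the Parzen–Rosenblatt type estimator of Tenreiro (2022). The third is the standard estimator of Hall, Watson, and Cabrera (1987) and Bai, Rao, and Zhao (1988), with profile $L(t)=K(\sqrt t)$ and bandwidth $h/\sqrt2$. We write $M_e(f;n,h)$ for the mean integrated squared error (MISE) of $\hat f_e$.

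These estimators were recently compared by Tenreiro (2026). Theorem 4 of that paper gives, for $f''$ square integrable and $h\to0$,

$$M_{\rm WK}(f;n,h)=\frac1{nh}\int K^2+\frac{h^4}4\Big(\int x^2K(x)dx\Big)^2\int_0^{2\pi}(f'')^2+o\Big(\frac1{nh}+h^4\Big).\tag{2}$$

It assumes that $K$ has finite variance, that $x^2K(x)$ is bounded, and that the Fourier transform of $K$ satisfies $|\phi_K(t)|^2=O(t^{-1-\epsilon})$ for some $\epsilon>0$. If also $x^3K(x)\to0$, the other two estimators have the same expansion, so all three are asymptotically equivalent. The same paper shows that the Cauchy kernel behaves differently: for nonuniform densities with a square integrable derivative, $\hat f_{\rm WK}$ and $\hat f_{\rm ST}$ remain equivalent, while $\hat f_{\rm PR}$ is better than both.

Our main result, Theorem 2, replaces these sufficient conditions by necessary and sufficient ones, for each of the three pairs. Apart from local conditions on the tail of $K$, the three estimators are equivalent exactly in the domain of attraction of the normal law. Outside this domain only the pair $\hat f_{\rm WK},\hat f_{\rm ST}$ can be equivalent, and only in the domain of attraction of the Cauchy law. Regular variation of the tail is thus a consequence of equivalence and is not assumed. The equivalence we obtain is also stronger: it needs no smoothness of $f$, and it is uniform in $f$ and $n$.

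Other MISE expansions on the circle are given by Tenreiro (2022) and Ameijeiras-Alonso (2024) under moment conditions on the circular kernel, and by Klar, Milošević, and Obradović (2024) for the Fejér kernel. Tsuruta (2026) gives bounds for wrapped flat-top kernels, which take negative values. On the real line, regular variation was used in the study of the MISE by Cline (1990). Results that deduce regular variation from an asymptotic comparison of integral transforms are called Mercerian; see Drasin and Shea (1976), Bingham, Goldie, and Teugels (1987, Chapter 5) and Bingham and Inoue (1999). The necessity part of Theorem 2 is of this kind. From that theory we borrow the device of passing to limits of rescaled tails and solving the resulting convolution equation.

Section 2 gives MISE expansions for kernels in any stable domain of attraction. Section 3 contains the main theorem and a companion result for optimal bandwidths. In Section 4 we rank the estimators when the kernel has heavy tails. Section 5 draws some conclusions, and the proofs are deferred to Section 6.

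## 2 MISE expansions for the three estimators

Let $Z$ be the absolute value of a random variable with density $K$. For $u>0$ put

$$T(u)=\mathrm P(Z>u),\qquad V(u)=\mathrm E[Z^2;Z\le u],\qquad Q(u)=\mathrm E\min(1,Z^2/u^2)=T(u)+u^{-2}V(u).$$

For $0<\alpha<2$, let $\mathcal D_\alpha$ be the set of kernels for which $T$ is regularly varying at infinity with index $-\alpha$. Let $\mathcal D_2$ be the set of kernels with $T(u)=o(Q(u))$ or, equivalently, with $V$ slowly varying. These are the kernels in the domain of attraction of the symmetric stable law of index $\alpha$ (Feller, 1971, Sections VIII.9 and XVII.5). Thus $\mathcal D_1$ corresponds to the Cauchy law, and $\mathcal D_2$, which contains all kernels of finite variance, to the normal law.

Narrow peaks in the tail of $K$ may accumulate under wrapping. They may also be stretched by the map $y\mapsto2\sin(y/2)$, whose derivative vanishes at $\pm\pi$. The following local conditions exclude these two effects:

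**(W)** $\displaystyle\lim_{u\to\infty}\sum_{j\ge1}(K*K)(ju)=0$;

**(S)** $\displaystyle\lim_{\eta\downarrow0}\limsup_{u\to\infty}\frac{A_\eta(u)}{Q(u)}=0$, where $A_\eta(u)=\mathrm E\big[(1-Z^2/u^2)^{-1/2};\,(1-\eta)u<Z<u\big]$.

They are conveniently checked through the condition

**(R)** $u^3K(u)=O(V(u))$ as $u\to\infty$.

**Proposition 1.** *Condition (R) holds if $K$ is ultimately nonincreasing or if $u^3K(u)$ is bounded. It implies both (S) and (W). Moreover, every $K\in\mathcal D_2$ satisfies (W).*

We write $R(K)=\int K^2$, $\omega(t)=1-\phi_K(t)$ and $\phi_f(k)=\int_0^{2\pi}\exp(\mathrm ik\theta)f(\theta)d\theta$. The set of densities with $\sum_{k\ge1}k^{2\beta}|\phi_f(k)|^2<\infty$ is denoted by $H^\beta$. For $0<\alpha<2$ and $k\ge1$ define

$$\psi_k^e=\frac1{\kappa(\alpha)k^\alpha}\int_0^\pi(1-\cos ky)\,q^e(y)\,dy,\qquad \kappa(\alpha)=\int_0^\infty\frac{1-\cos z}{z^{1+\alpha}}dz,$$

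where

$$q^{\rm WK}(y)=\sum_{j\in\mathbb Z}|y+2\pi j|^{-1-\alpha},\qquad q^{\rm PR}(y)=y^{-1-\alpha},\qquad q^{\rm ST}(y)=(2\sin(y/2))^{-1-\alpha}.$$

Unfolding the sum shows that $\psi_k^{\rm WK}=1$. For $\alpha=2$ we set $\psi_k^e=1$ for all $e$ and $k$.

**Theorem 1.** *Let $K\in\mathcal D_\alpha$ with $0<\alpha\le2$. Assume (W) if $e=\mathrm{WK}$, and (S) if $e=\mathrm{ST}$. For every square integrable density $f$, as $h\to0$ and uniformly in $n$,*

$$M_e(f;n,h)=\Big\{\frac{R(K)}{nh}+\frac1\pi\sum_{k\ge1}(\psi_k^e)^2\,\omega(kh)^2|\phi_f(k)|^2\Big\}(1+o(1)).\tag{3}$$

*If $f\in H^2$, or if $f\in H^\alpha$ and $\omega(t)\sim\gamma t^\alpha$ as $t\downarrow0$ for some $\gamma>0$, then*

$$M_e(f;n,h)=\Big\{\frac{R(K)}{nh}+\omega(h)^2\theta_\alpha^e(f)\Big\}(1+o(1)),\qquad \theta_\alpha^e(f)=\frac1\pi\sum_{k\ge1}(\psi_k^e)^2k^{2\alpha}|\phi_f(k)|^2.\tag{4}$$

*In particular, if $\alpha=2$ and $f\in H^2$,*

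$$M_e(f;n,h)=\Big\{\frac{R(K)}{nh}+\frac{h^4}4V(1/h)^2\int_0^{2\pi}(f'')^2\Big\}(1+o(1)).\tag{5}$$

By Proposition 1, (5) holds for the wrapped estimator with every $K\in\mathcal D_2$. Hence (2) requires only that the kernel have finite variance. A kernel of infinite variance covered by (5) is $K(x)=\frac12(1+x^2)^{-3/2}$, for which $V(1/h)\sim\log(1/h)$.

Expansion (4) has the form given for general delta sequences in Tenreiro (2026, Theorem 1). For the Cauchy kernel it is Theorem 5 of that paper. For $K(x)=(1-\cos x)/(\pi x^2)$ and $e=\mathrm{WK}$ it gives Theorem 4 of Klar et al. (2024). To obtain (3) without smoothness, we control the Fourier coefficients of $\delta_h^e$ at all frequencies simultaneously.

## 3 Necessary and sufficient conditions for equivalence

We say that $\hat f_e$ and $\hat f_{e'}$ are *equivalent at $f$* if $M_e(f;n,h_n)/M_{e'}(f;n,h_n)\to1$ for every sequence $h_n\to0$. We call them *uniformly equivalent* if

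$$\lim_{h\to0}\ \sup_{f,n}\Big|\frac{M_e(f;n,h)}{M_{e'}(f;n,h)}-1\Big|=0,$$

where the supremum is over all square integrable densities and all $n\ge1$. A *cardioid* density is one of the form $(1+a\cos(\theta-\mu))/(2\pi)$ with $0<a\le1$.

**Theorem 2.** *Let $K$ be any kernel, and consider two of the three estimators. The following statements are equivalent.*

*(a) The two estimators are equivalent at some cardioid density.*

*(b) The two estimators are uniformly equivalent.*

*(c) The kernel satisfies the condition listed for the pair:*

| Pair | Condition on $K$ |
|---|---|
| $\hat f_{\rm WK},\ \hat f_{\rm PR}$ | $K\in\mathcal D_2$ |
| $\hat f_{\rm ST},\ \hat f_{\rm PR}$ | $K\in\mathcal D_2$ and (S) |
| $\hat f_{\rm ST},\ \hat f_{\rm WK}$ | $K\in\mathcal D_1\cup\mathcal D_2$, (S) and (W) |

*For the first pair, the cardioid in (a) may be replaced by any nonuniform density in $H^2$.*

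Under (R), and in particular for unimodal kernels, (S) and (W) can be deleted from the table. For example, take the Student kernels $K(x)\propto(1+x^2)^{-(1+\nu)/2}$, $\nu>0$. All three estimators are uniformly equivalent if and only if $\nu\ge2$. For $\nu<2$, the only uniformly equivalent pair is $\hat f_{\rm ST},\hat f_{\rm WK}$ at $\nu=1$.

Condition (S) does not follow from a finite variance. The kernel proportional to

$$\exp(-x^2)+\sum_{j\ge1}4^{-j}\,\mathbf 1\{2^j-j^{-2}<|x|<2^j\}$$

has finite variance, but for each $\eta$ the ratio $A_\eta(2^j)/Q(2^j)$ is eventually at least a positive multiple of $2^{j/2}/j$.

Theorem 2 compares the estimators at a common bandwidth. The next result shows that $\hat f_{\rm PR}$ is never asymptotically worse than $\hat f_{\rm WK}$. It also shows that, under (R), the criterion for their equivalence is unchanged when each estimator uses its own best bandwidth. Fix $h_0>0$ with $T(2/h_0)<1$, so that all three estimators are defined for $h\le h_0$, and put $M_e^*(f;n)=\inf_{0<h\le h_0}M_e(f;n,h)$.

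**Theorem 3.** *For every kernel,*

$$\limsup_{h\to0}\ \sup_{f,n}\frac{M_{\rm PR}(f;n,h)}{M_{\rm WK}(f;n,h)}\le1.\tag{6}$$

*If (R) holds and $f\in H^2$ is nonuniform, then $\limsup_{n\to\infty}M^*_{\rm PR}(f;n)/M^*_{\rm WK}(f;n)\le1$, and this ratio tends to one if and only if $K\in\mathcal D_2$.*

## 4 The case of heavy-tailed kernels

When $K\in\mathcal D_\alpha$ with $\alpha<2$, the differences between the estimators can be computed exactly. The Cauchy index is the point at which the wrapped and standard estimators change places.

**Theorem 4.** *Let $K\in\mathcal D_\alpha$, $0<\alpha<2$, satisfy (S) and (W).*

*(a) Let $f$ be nonuniform and let one of the two hypotheses for (4) hold. Then*

$$\lim_{n\to\infty}\frac{M_e^*(f;n)}{M_{e'}^*(f;n)}=\Big(\frac{\theta_\alpha^e(f)}{\theta_\alpha^{e'}(f)}\Big)^{1/(1+2\alpha)},\tag{7}$$

*and*

$$\begin{aligned}\theta_\alpha^{\rm PR}(f)&<\theta_\alpha^{\rm ST}(f)<\theta_\alpha^{\rm WK}(f)&&\text{if }0<\alpha<1,\\ \theta_\alpha^{\rm PR}(f)&<\theta_\alpha^{\rm ST}(f)=\theta_\alpha^{\rm WK}(f)&&\text{if }\alpha=1,\\ \theta_\alpha^{\rm PR}(f)&<\theta_\alpha^{\rm WK}(f)<\theta_\alpha^{\rm ST}(f)&&\text{if }1<\alpha<2.\end{aligned}$$

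*(b) If $\omega(t)\sim\gamma t^\alpha$ with $\gamma>0$, the three estimators are equivalent at every square integrable density outside $H^\alpha$.*

The sequence $\psi_k^{\rm PR}=\kappa(\alpha)^{-1}\int_0^{k\pi}(1-\cos z)z^{-1-\alpha}dz$ is increasing. The limit (7) for $e=\mathrm{PR}$ and $e'=\mathrm{WK}$ is therefore at least $(\psi_1^{\rm PR})^{2/(1+2\alpha)}$, with equality at cardioid densities. The case $\alpha=1$ of this observation is due to Tenreiro (2026). Since $\kappa(\alpha)\to\infty$ as $\alpha\to0$, the bound tends to zero, so the loss caused by wrapping can be arbitrarily large.

For the Cauchy kernel, part (b) shows that the hypothesis $f\in H^1$ in Tenreiro's comparison is sharp: the advantage of $\hat f_{\rm PR}$ disappears at every square integrable density outside $H^1$.

## 5 Conclusions

For bounded symmetric nonnegative kernels, we have determined exactly when two of the estimators (1) are asymptotically equivalent at a common bandwidth. Under (R), the three constructions are interchangeable in the normal domain of attraction, and the Cauchy domain supplies the only further equivalence. At separately optimised bandwidths, our results cover the pair $\hat f_{\rm WK},\hat f_{\rm PR}$ under (R), and all pairs in the stable domains under (S) and (W). We have not classified the pairs involving $\hat f_{\rm ST}$ at optimised bandwidths for kernels outside these domains.

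## 6 Proofs

The letters $c,C$ denote positive constants that may depend on $K$, and on $f$ when $f$ is fixed. The function $Q$ is positive and decreases to zero, while $u^2Q(u)$ is nondecreasing. Hence $Q(\lambda u)\asymp Q(u)$ for fixed $\lambda>0$. By Fubini's theorem,

$$Q(u)=2u^{-2}\int_0^uxT(x)dx=2\int_u^\infty x^{-3}V(x)dx.\tag{8}$$

Put $a_k^e(h)=\int_{-\pi}^\pi\cos(ky)\delta_h^e(y)dy$ and $b_k^e(h)=1-a_k^e(h)>0$. In particular $b_k^{\rm WK}(h)=\omega(kh)$. Parseval's identity gives the known decomposition $M_e=\mathrm{IV}_e+B_e$ (see Tenreiro, 2026, proof of Theorem 1), where

$$\mathrm{IV}_e=\frac1{\pi n}\sum_{k\ge1}a_k^e(h)^2(1-|\phi_f(k)|^2),\qquad B_e(h)=\frac1\pi\sum_{k\ge1}b_k^e(h)^2|\phi_f(k)|^2.\tag{9}$$

The variance is finite except when $e=\mathrm{WK}$ and $\delta_h^{\rm WK}\notin L^2$. A change of variables gives

$$N_h^e\,b_k^e(h)=\mathrm E\,g_k^e(hZ),\tag{10}$$

with $N_h^{\rm PR}=\mathrm P(hZ\le\pi)$, $N_h^{\rm ST}=\mathrm E[(1-h^2Z^2/4)^{-1/2};hZ<2]$, and

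$$g_k^{\rm WK}(z)=1-\cos kz,\qquad g_k^{\rm PR}(z)=(1-\cos kz)\mathbf 1\{z\le\pi\},$$

$$g_k^{\rm ST}(z)=\frac{1-\cos(2k\arcsin(z/2))}{(1-z^2/4)^{1/2}}\mathbf 1\{z<2\}.$$

Note that $g_1^{\rm ST}(z)=\frac12z^2(1-z^2/4)^{-1/2}$ for $z<2$. Finally, Tonelli's theorem gives $h\|\delta_h^{\rm WK}\|_2^2=\sum_{j\in\mathbb Z}(K*K)(2\pi j/h)$, so that

$$\text{(W) holds if and only if }\ h\|\delta_h^{\rm WK}\|_2^2\to R(K)\ \text{ as }h\to0.\tag{11}$$

**Proof of Proposition 1:** If $K$ is nonincreasing on $[u/2,u]$, then $V(u)\ge\frac7{12}u^3K(u)$. The other sufficient condition for (R) is clear.

Assume (R), and let $u$ be large. Then $K\le CQ(u)/u$ on $[u/2,u]$. Thus $A_\eta(u)\le C\eta^{1/2}Q(u)$ for $\eta\le1/2$, which gives (S). Next let $I_j=[\pi uj,\pi u(j+1)]$ for $j\ge1$. If $z\in I_j$ and $x\in I_{j+1}$, then $z\le x\le3z$, and hence $K(z)\le Cx^{-3}V(x)$. Averaging over $x$, summing over $j$ and using (8), we get

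$$\sum_{j\ge1}\sup_{I_j}K\le CQ(u)/u.\tag{12}$$

For any kernel, let $u=1/h$ and $S_u(x)=\sum_{j\ne0}K(x+2\pi uj)$ for $|x|\le\pi u$. Then $h\|\delta_h^{\rm WK}\|_2^2=\int_{-\pi u}^{\pi u}(K+S_u)^2$. By (11), condition (W) follows once $\int S_u^2\to0$. Under (R) this holds because $\int S_u\le1$ and $\sup S_u\to0$ by (12).

If instead $K\in\mathcal D_2$, then $T(u)=o(u^{-2}V(u))$ with $V$ slowly varying, so $\mathrm EZ^{3/2}<\infty$. The Cauchy–Schwarz inequality gives $S_u(x)^2\le C\sum_{j\ne0}|j|^{3/2}K(x+2\pi uj)^2$. Since $|x+2\pi uj|\ge\pi u|j|$, we obtain $\int S_u^2\le C\|K\|_\infty u^{-3/2}\,\mathrm EZ^{3/2}\to0$. ■

We now prove three lemmas. Call $e$ *regular* if, as $h\to0$,

$$N_h^e\to1,\qquad h\|\delta_h^e\|_2^2\to R(K),\qquad \sup_k|a_k^e(h)-\phi_K(kh)|\to0.$$

We have $n\,\mathrm{IV}_e=\|\delta_h^e\|_2^2-\|\delta_h^e*f\|_2^2$ and $\|\delta_h^e*f\|_2\le\|f\|_2$. Thus, for regular $e$ and fixed $f$,

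$$M_e(f;n,h)=\frac{R(K)+o(1)}{nh}+B_e(h),\tag{13}$$

where the $o(1)$ term does not depend on $n$.

**Lemma 1.** *PR is always regular, WK is regular under (W), and ST is regular under (S).*

*Proof.* For WK use (11). In the other cases, $p_h(x)=h\delta_h^e(hx)\mathbf 1\{|x|\le\pi/h\}$ is a density on $\mathbb R$. Its Fourier transform at $kh$ is $a_k^e(h)$, and $\int p_h^2=h\|\delta_h^e\|_2^2$. It is therefore enough to show that $N_h^e\to1$ and that $p_h\to K$ in $L^1$ and $L^2$. For PR this is immediate.

For ST, use (S) to fix $\eta\in(0,1/2]$ such that

$$A_\eta(u)\le Q(u)\quad\text{for all large }u.\tag{14}$$

Then $N_h^{\rm ST}=\mathrm E[(1-h^2Z^2/4)^{-1/2};hZ\le2(1-\eta)]+A_\eta(2/h)\to1$ by dominated convergence. On its support, $N_h^{\rm ST}p_h=K\circ\chi_h$, where $\chi_h(x)=(2/h)\sin(hx/2)$ tends to the identity in $C^1$ on compact intervals. Approximating $K$ in $L^1$ by continuous functions shows that $p_h\to K$ in $L^1$ on compact intervals. Since $p_h$ and $K$ are densities, the convergence holds in $L^1(\mathbb R)$. Since they are uniformly bounded, it also holds in $L^2(\mathbb R)$. ■

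**Lemma 2.** *Let $e$ be regular, and let $e'$ be regular or equal to WK. If $\limsup_{h\to0}\sup_kb_k^e(h)/b_k^{e'}(h)\le1$, then $\limsup_{h\to0}\sup_{f,n}M_e/M_{e'}\le1$.*

*Proof.* Both $a_k^e(h)$ and $a_k^{e'}(h)$ equal $\phi_K(kh)+o(1)$ uniformly in $k$. Choose $0<t_1<t_2$ such that $1/3\le\phi_K\le2/3$ on $[t_1,t_2]$. For small $h$ and $kh\in[t_1,t_2]$, both $a_k^{e'}(h)$ and $b_k^{e'}(h)$ are at least $1/4$. Whatever the value of $|\phi_f(k)|$, such a frequency contributes at least $1/(16\pi n)$ to the total of the two sums in (9). Hence

$$M_{e'}(f;n,h)\ge c/(nh)\quad\text{for all }f,\ n\text{ and small }h,\tag{15}$$

with $c$ depending only on $K$.

Fix $L>0$. Then $h\sum_{k\le L/h}|a_k^e(h)^2-a_k^{e'}(h)^2|\to0$. Convergence of Riemann sums gives $h\sum_{k\le L/h}a_k^e(h)^2\to\int_0^L\phi_K^2$, while regularity gives $h\sum_{k\ge1}a_k^e(h)^2\to\pi R(K)=\int_0^\infty\phi_K^2$. Consequently,

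$$\limsup_{h\to0}\ \sup_{f,n}\ nh\,(\mathrm{IV}_e-\mathrm{IV}_{e'})\le\frac1\pi\int_L^\infty\phi_K^2.$$

Letting $L\to\infty$ and using (15), we get $\mathrm{IV}_e\le\mathrm{IV}_{e'}+o(1)M_{e'}$ uniformly in $f$ and $n$. The hypothesis gives $B_e\le(1+o(1))B_{e'}$ uniformly in $f$. ■

Suppose now that $K\in\mathcal D_\alpha$. Then $Q$ is regularly varying with index $-\alpha$ and $T/Q\to1-\alpha/2$. For $\alpha<2$ this follows from (8) and Karamata's theorem, and for $\alpha=2$ from the definition. Therefore

$$\mathrm P(hZ>z)/Q(1/h)\to(1-\alpha/2)z^{-\alpha},\qquad z>0.$$

It follows that the probability measures $\min(1,z^2)\,\mathrm P(hZ\in dz)/Q(1/h)$ converge weakly on $[0,\infty)$. If $\alpha<2$, the limit has the probability density $\frac12\alpha(2-\alpha)\min(1,z^2)z^{-1-\alpha}$. If $\alpha=2$, it is the unit mass at zero. Thus, whenever $g(z)/\min(1,z^2)$ is bounded, has finitely many discontinuities and has a limit at zero,

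$$\frac{\mathrm E\,g(hZ)}{Q(1/h)}\to\Lambda_\alpha(g):=\begin{cases}\frac12\alpha(2-\alpha)\int_0^\infty g(z)z^{-1-\alpha}dz,&\alpha<2,\\ \lim_{z\downarrow0}g(z)/z^2,&\alpha=2.\end{cases}\tag{16}$$

In particular we recover the classical relation (see Pitman, 1968)

$$\omega(t)\sim\Lambda_\alpha(g_1^{\rm WK})\,Q(1/t),\qquad t\downarrow0.\tag{17}$$

**Lemma 3.** *Let $K\in\mathcal D_\alpha$, and assume (S) if $e=\mathrm{ST}$. Then $\psi_k^e\to1$ as $k\to\infty$, and*

$$\sup_{k\ge1}\big|b_k^e(h)/\omega(kh)-\psi_k^e\big|\to0\quad\text{as }h\to0.$$

*Proof.* There is nothing to prove for WK. For the other two estimators, both assertions follow if the ratio $b_k^e(h)/\omega(kh)$ tends to $\psi_k^e$ for fixed $k$, and tends to one along every sequence with $h\to0$ and $k\to\infty$.

For fixed $k$ and $e=\mathrm{PR}$, apply (10) and (16). For $e=\mathrm{ST}$, apply (16) to $g_k^{\rm ST}(z)\mathbf 1\{z\le2(1-\eta)\}$. The omitted part of the expectation is at most $2A_\eta(2/h)$, so (S) allows us to let $\eta\downarrow0$. In both cases the limit of the ratio is $\Lambda_\alpha(g_k^e)/\Lambda_\alpha(g_k^{\rm WK})$. This equals $\psi_k^e$, after the substitution $z=2\sin(y/2)$ in the ST case.

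Now let $h\to0$ and $k\to\infty$, and put $t=kh$. Passing to a subsequence, we may assume that $t$ is bounded away from zero or tends to zero. In the first case $\omega(t)$ is bounded away from zero, because $K$ is a density, and Lemma 1 gives the result. In the second case, by (17), it suffices to show that

$$\mathrm E\,|g_k^e(hZ)-g_k^{\rm WK}(hZ)|=o(Q(1/t)).$$

For PR the left side is at most $2Q(\pi k/t)$. This is $o(Q(1/t))$ because $Q$ is monotone and regularly varying with negative index.

For ST fix $L\ge1$. The inequality $|\cos x-\cos y|\le|x^2-y^2|/2$ gives $|g_k^{\rm ST}(z)-g_k^{\rm WK}(z)|\le Ck^2z^4$ for $z\le1$. On the event $Z\le L/t$ we have $hZ\le L/k$, so this event eventually contributes at most

$$CL^2k^{-2}t^2V(L/t)\le CL^4k^{-2}Q(1/t).$$

With $\eta$ as in (14), the event $Z>L/t$ contributes at most

$$(2+2\eta^{-1/2})T(L/t)+2A_\eta(2k/t)\le CQ(L/t)+2Q(2k/t).$$

After division by $Q(1/t)$, the upper limit of the total is at most $CL^{-\alpha}$. Let $L\to\infty$. ■

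**Proof of Theorem 1:** The numbers $\psi_k^e$ are positive and tend to one, so they are bounded away from zero and infinity. Hence (3) follows from (13) and Lemmas 1 and 3.

By (17), $\omega(kh)/\omega(h)\to k^\alpha$ for each $k$. This ratio is always at most $k^2$, since $1-\cos kz\le k^2(1-\cos z)$. If $\omega(t)\sim\gamma t^\alpha$, then $\omega(t)\le Ct^\alpha$ for all $t>0$, and the ratio is at most $Ck^\alpha$ for small $h$. Dominated convergence gives (4) under either hypothesis. For $\alpha=2$, (17) reads $\omega(h)\sim h^2V(1/h)/2$, which gives (5). ■

**Proof of Theorem 2:** Clearly (b) implies (a). Assume (c). Both estimators are regular by Proposition 1 and Lemma 1, and all their constants $\psi_k^e$ equal one. For $\alpha=1$ the latter fact comes from the classical identity

$$\sum_{j\in\mathbb Z}(y+2\pi j)^{-2}=(2\sin(y/2))^{-2}.\tag{18}$$

Lemma 3, followed by Lemma 2 in both directions, gives (b). It remains to prove that (a) implies (c).

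*Step 1: reduction to the bias.* Suppose that $\hat f_e$ and $\hat f_{e'}$ are equivalent at a nonuniform density $f$. Then

$$M_e(f;n_j,h_j)/M_{e'}(f;n_j,h_j)\to1\quad\text{whenever }h_j\to0\text{ and }n_j\to\infty.\tag{19}$$

Indeed, along any subsequence on which $n_j$ is strictly increasing, we may use the bandwidth $h_j$ for $n_j\le n<n_{j+1}$. At least one of the two variances is finite, so by (19) both are finite for small $h$. The biases are positive, and we can choose $n_j$ so large that the variances are negligible compared with them. Hence

$$B_e(h)\sim B_{e'}(h),\qquad h\to0.\tag{20}$$

*Step 2: the pair WK, PR.* Let $f\in H^2$ be nonuniform, and fix $k\ge1$ with $\phi_f(k)\ne0$. For $u=1/h$ and $j\ge1$ put

$$r_j(u)=b_j^{\rm WK}(h)-N_h^{\rm PR}b_j^{\rm PR}(h)=\mathrm E[1-\cos(jZ/u);Z>\pi u]\ge0.\tag{21}$$

Since $\omega(jh)\le2j^2Q(u)$, formula (9) gives, for every kernel,

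$$B_{\rm WK}(h)\le CQ(u)^2,\qquad B_{\rm WK}(h)-(N_h^{\rm PR})^2B_{\rm PR}(h)\ge\pi^{-1}|\phi_f(k)|^2r_k(u)^2.\tag{22}$$

Thus (20) implies $r_k(u)=o(Q(u))$. If $x>2\pi U$, the average of $1-\cos(khx)$ over $h\in[1/(2U),1/U]$ is at least $1-2/\pi$. Therefore

$$(1-2/\pi)\,T(2\pi U)\le\sup_{U\le u\le2U}r_k(u)=o(Q(2\pi U)),$$

and $K\in\mathcal D_2$.

*Step 3: the normalising constant of ST.* From now on $f$ is a cardioid, $e=\mathrm{ST}$, and $e'$ is PR or WK. Only the frequency $k=1$ contributes to the bias, so (20) says that $b_1^{\rm ST}(h)\sim b_1^{e'}(h)$. The right side tends to zero. By dominated convergence and (10),

$$N_h^{\rm ST}=1+o(1)+A_{1/2}(2/h),\qquad A_{1/2}(2/h)\le2N_h^{\rm ST}b_1^{\rm ST}(h).$$

Hence $N_h^{\rm ST}\to1$, and

$$\mathrm E\,g_1^{\rm ST}(Z/u)\sim\mathrm E\,g_1^{e'}(Z/u),\qquad u\to\infty.\tag{23}$$

*Step 4: the pair ST, PR.* Put $G_0(z)=\int_0^z(g_1^{\rm ST}-g_1^{\rm PR})(t)\,t^{-1}dt$. This function increases strictly on $(0,2)$ and decreases on $(2,\pi)$. For $z\ge\pi$ it equals

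$$\int_0^\pi(1-\cos y)\Big(\frac1{2\sin(y/2)}-\frac1y\Big)dy>0.$$

Thus $G_0\ge0$ and $\inf_{z\ge1}G_0(z)>0$. Also $\int_0^zg_1^{\rm PR}(t)t^{-1}dt\le C\min(1,z^2)$. Integrating (23) over $(U,\infty)$ with respect to $du/u$, we find

$$cT(U)\le\mathrm E\,G_0(Z/U)=o\Big(\mathrm E\int_0^{Z/U}g_1^{\rm PR}(t)\frac{dt}t\Big)=o(Q(U)).$$

So $K\in\mathcal D_2$.

*Step 5: a dichotomy for the pair ST, WK.* Put $\Delta=g_1^{\rm ST}-g_1^{\rm WK}$ and $D(u)=\mathrm E\,\Delta(Z/u)$. By (23) and the bound $\omega(1/u)\le2Q(u)$,

$$D(u)=o(Q(u)).\tag{24}$$

The function $\Delta$ is positive on $(0,2)$ and equals $\cos z-1$ on $[2,\infty)$. At zero, $\Delta(z)\sim5z^4/48$. Moreover,

$$\int_0^\infty\Delta(z)z^{-2}dz=\frac\pi2-\frac\pi2=0.\tag{25}$$

Define

$$G(z)=z\int_0^z\Delta(t)t^{-2}dt.$$

For $z\ge2$, (25) gives $G(z)=z\int_z^\infty(1-\cos t)t^{-2}dt$, which is positive and tends to one. So $G$ is continuous and positive on $(0,\infty)$, and $G(z)\asymp\min(1,z^4)$. Let

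$$H(u)=u\,\mathrm E\,G(Z/u),\qquad J(u)=\int_0^uH(v)dv,\qquad \rho(u)=uH(u)/J(u).$$

The integral $\int_0^uv\min(1,x^4/v^4)dv$ lies between $\frac12\min(x,u)^2$ and $\min(x,u)^2$. Consequently, for all $u>0$,

$$J(u)\asymp u^2Q(u),\qquad uT(u)\le CH(u).\tag{26}$$

For fixed $x$, the derivative of $uG(x/u)$ with respect to $u$ is $-\Delta(x/u)$. Since $K$ is bounded, $\mathrm E|\Delta(Z/u)|$ is locally bounded in $u$. By Fubini's theorem, $H$ is locally absolutely continuous with $H'=-D$. Thus, almost everywhere,

$$\frac{d\rho}{d\log u}=\rho(1-\rho)+\varepsilon(u),\qquad \varepsilon(u)=-\frac{u^2D(u)}{J(u)},\tag{27}$$

and $\varepsilon(u)\to0$ by (24) and (26).

We claim that $\rho\to0$ or $\rho\to1$. Suppose that the positive function $\rho$ does not tend to zero, and take $0<\eta<\min(1/2,\limsup\rho)$. For large $u$, the derivative in (27) is at least $\eta(1-\eta)/2$ wherever $\eta\le\rho\le1-\eta$. It is at most $-\eta/2$ wherever $\rho\ge1+\eta$. Since $\rho(u)>\eta$ for arbitrarily large $u$, the function $\rho$ eventually enters $[1-\eta,1+\eta]$ and stays there. This proves the claim.

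If $\rho\to0$, then (26) gives $T(u)\le C\rho(u)Q(u)$, so $K\in\mathcal D_2$.

*Step 6: if $\rho\to1$, then $K\in\mathcal D_1$.* In this case $uH'(u)/H(u)=\varepsilon(u)/\rho(u)\to0$, so $H$ is slowly varying. Put

$$v_u(z)=\frac{uz\,T(uz)}{H(u)}\le C\,\frac{H(uz)}{H(u)},\tag{28}$$

where the inequality comes from (26). By Potter's bounds (Bingham et al., 1987, Theorem 1.5.6), there is $u_0$ such that

$$v_u(z)\le C\max(z^{1/2},z^{-1/2})\tag{29}$$

whenever $u\ge u_0$ and $uz\ge u_0$. The bound also holds if $uz<u_0\le u$, since then $v_u(z)\le u_0/H(u)\le Cu^{1/2}\le Cz^{-1/2}$.

The derivative $G'(z)=(G(z)+\Delta(z))/z$ is locally integrable. It is $O(z^3)$ at zero and $O(1/z)$ at infinity. Hence $|G'(z)|z^{-1}\max(z^{1/2},z^{-1/2})$ is integrable on $(0,\infty)$. By Fubini's theorem, for $u\ge u_0$ and $\lambda>0$,

$$\frac{H(\lambda u)}{H(u)}=\frac{\lambda u}{H(u)}\int_0^\infty G'(z)T(\lambda uz)dz=\int_0^\infty G'(z)\,v_u(\lambda z)\frac{dz}z.$$

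The functions $v_u(z)/z$ are nonincreasing. By Helly's theorem, every sequence $u\to\infty$ has a subsequence along which $v_u$ converges pointwise to a function $v$ with $v(z)/z$ nonincreasing. This limit is bounded, by (28) and the slow variation of $H$. By (29) and dominated convergence,

$$\int_0^\infty G'(z)\,v(\lambda z)\frac{dz}z=1\quad\text{for all }\lambda>0.\tag{30}$$

We next show that $m(\tau)=\int_0^\infty G'(z)z^{-1-\mathrm i\tau}dz$ has no real zero. Integration by parts gives $m(0)=\int_0^\infty G(z)z^{-2}dz>0$. For $\tau\ne0$, we integrate by parts twice, using that $G(z)/z$ vanishes at both ends, and obtain

$$m(\tau)=\frac{1+\mathrm i\tau}{\mathrm i\tau}\int_0^\infty\Delta(z)z^{-2-\mathrm i\tau}dz.$$

For $0<\operatorname{Re}s<2$ we have the classical formula

$$\kappa(s)=\int_0^\infty\frac{1-\cos z}{z^{1+s}}dz=\frac{\pi}{2\Gamma(1+s)\sin(\pi s/2)}=\frac{\sqrt\pi\,2^{-s}\,\Gamma(1-s/2)}{s\,\Gamma((1+s)/2)}\ne0,$$

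and the beta integral

$$\int_0^2g_1^{\rm ST}(z)z^{-1-s}dz=\frac{\sqrt\pi\,2^{-s}\,\Gamma(1-s/2)}{\Gamma((3-s)/2)}.$$

Taking $s=1+\mathrm i\tau$ yields

$$\int_0^\infty\Delta(z)z^{-2-\mathrm i\tau}dz=\kappa(1+\mathrm i\tau)\Big\{(1+\mathrm i\tau)\frac{\Gamma(1+\mathrm i\tau/2)}{\Gamma(1-\mathrm i\tau/2)}-1\Big\}.$$

The first term in the braces has modulus $\sqrt{1+\tau^2}>1$. Hence $m(\tau)\ne0$.

By Wiener's theorem (Rudin, 1991, Chapter 9), if an integrable function on $\mathbb R$ has a nowhere vanishing Fourier transform, then any bounded function whose convolution with it is zero vanishes almost everywhere. We apply this, in the variable $\log z$, to $v-1/m(0)$. By (30), $v=1/m(0)$ almost everywhere, and hence everywhere because $v(z)/z$ is monotone. The limit does not depend on the subsequence, so $v_u(1)\to1/m(0)$. This says that

$$T(u)\sim\frac{H(u)}{m(0)\,u}.$$

As $H$ is slowly varying, $K\in\mathcal D_1$.

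*Step 7: the local conditions.* For both pairs containing ST we now know that $K\in\mathcal D_\alpha$, where $\alpha=2$, or $\alpha=1$ and $e'=\mathrm{WK}$. In either case $\Lambda_\alpha(g_1^{e'})=\Lambda_\alpha(g_1^{\rm ST})$; for $\alpha=1$ this is (25). By (23), the limit (16) is therefore valid for the unbounded function $g_1^{\rm ST}$. Subtracting (16) for $g_1^{\rm ST}(z)\mathbf 1\{z\le2(1-\eta)\}$, with $\eta\le1/2$, we get

$$\limsup_{h\to0}\frac{A_\eta(2/h)}{2Q(1/h)}\le\Lambda_\alpha\big(g_1^{\rm ST}\mathbf 1_{(2(1-\eta),2)}\big).$$

The right side tends to zero with $\eta$, which proves (S).

It remains to prove (W) when $e'=\mathrm{WK}$. For $\alpha=2$ it follows from Proposition 1. For $\alpha=1$, (20) and (22) show that both biases are $O(Q(1/h)^2)=o(h^{1/2})$. Given $h_j\to0$, take $n_j=\lceil h_j^{-3/2}\rceil$, so that the biases are $o(1/(n_jh_j))$. Since ST is regular, $n_jh_jM_{\rm ST}(f;n_j,h_j)\to R(K)$. By (19) the same holds for WK. Hence $h_j\|\delta_{h_j}^{\rm WK}\|_2^2\to R(K)$, and (11) gives (W). ■

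**Proof of Theorem 3:** By (21), $b_k^{\rm PR}(h)\le b_k^{\rm WK}(h)/N_h^{\rm PR}$ for all $k$. Lemmas 1 and 2 give (6).

Let $f$ be nonuniform and $e$ regular. Call $h_n\le h_0$ *nearly optimal* if $M_e(f;n,h_n)\sim M_e^*(f;n)$. Such bandwidths tend to zero. Indeed, $B_e(h)\to0$ by dominated convergence, so $M_e^*(f;n)\to0$ by (13). On the other hand, $B_e$ is bounded away from zero on each interval $[h_1,h_0]$ with $h_1>0$. For WK this holds because $\omega$ is continuous and positive. For PR and ST it holds because the densities $\delta_h^e$ are uniformly bounded for these $h$.

Assume (R), and let $f\in H^2$ be nonuniform. Evaluating at nearly optimal bandwidths, we obtain the stated upper limit from (6). If $K\in\mathcal D_2$, we obtain the limit one from Theorem 2 in the same way.

For the converse we first establish an inequality. Fix $k\ge1$ and $0<\eta<1$. Let $F$ be the set of $x>\pi u$ for which $kx/u$ is within $\eta$ of $2\pi\mathbb Z$. It meets each interval $I_j$ of (12) in a set of measure $\eta u$, so $\mathrm P(Z\in F)\le C\eta Q(u)$. For the other $x>\pi u$ we have $1-\cos(kx/u)\ge2\eta^2/\pi^2$. Hence, for large $u$,

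$$T(\pi u)\le C\eta^{-2}r_k(u)+C\eta\,Q(u),\tag{31}$$

with $C$ independent of $\eta$. We also have $\omega(1/u)\ge2(\pi u)^{-2}V(\pi u)+r_1(u)$. Taking $k=1$ and $\eta$ small in (31), we deduce that $\omega(1/u)\ge cQ(u)$. Together with (22), this gives

$$B_{\rm WK}(1/u)\asymp Q(u)^2,\qquad u\to\infty.\tag{32}$$

Now write $M_n=M^*_{\rm WK}(f;n)$ and suppose that $M^*_{\rm PR}(f;n)\sim M_n$. Let $h_n=1/u_n$ be nearly optimal for WK. Comparing $h_n$ with $2h_n$ in (13) and using (32), we get $u_n/n\le CQ(u_n)^2$. Therefore $M_n\asymp Q(u_n)^2$.

We have $M_{\rm PR}(f;n,h_n)\ge(1+o(1))M_n$, and by (13) the two variances at $h_n$ differ by $o(M_n)$. It follows that $B_{\rm WK}(h_n)-B_{\rm PR}(h_n)\le o(M_n)$. By (22), $r_k(u_n)=o(Q(u_n))$ for any $k$ with $\phi_f(k)\ne0$. Then (31) gives

$$T(\pi u_n)=o(Q(u_n)).\tag{33}$$

To pass from this sequence to all $u$, we show that $u_{n+1}/u_n$ is bounded. For $\lambda\ge\pi$,

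$$Q(\lambda u_n)\le(\pi/\lambda)^2Q(\pi u_n)+T(\pi u_n).$$

By (32) and (33), we can fix $\lambda$ so that $B_{\rm WK}(h_n/\lambda)\le M_n/2$ for large $n$. Using the bandwidth $h_n/\lambda$ gives $M_n\le Cu_n/n+M_n/2$. Thus $M_n\asymp u_n/n$. Since $M_n$ is nonincreasing, $u_{n+1}\le Cu_n$.

For large $u$, take the largest $n$ with $\pi u_n\le u$. Then $u\le Cu_n$, and (33) gives $T(u)\le T(\pi u_n)=o(Q(u))$. Hence $K\in\mathcal D_2$. ■

**Proof of Theorem 4:** (a) Put $\lambda=(\theta_\alpha^{e'}(f)/\theta_\alpha^e(f))^{1/(1+2\alpha)}$. By (4) and the regular variation of $\omega$,

$$M_e(f;n,\lambda h)=\lambda^{-1}M_{e'}(f;n,h)(1+o(1))$$

as $h\to0$, uniformly in $n$. Nearly optimal bandwidths tend to zero, as shown in the previous proof, so (7) follows.

For $0<y<\pi$ it is clear that $q^{\rm PR}(y)$ is smaller than both $q^{\rm WK}(y)$ and $q^{\rm ST}(y)$. Put $p=(1+\alpha)/2$ and $z_j=(y+2\pi j)^{-2}$. By (18),

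$$q^{\rm WK}(y)=\sum_jz_j^p,\qquad q^{\rm ST}(y)=\Big(\sum_jz_j\Big)^p.$$

The first expression is strictly larger than the second if $p<1$, equal to it if $p=1$, and strictly smaller if $p>1$. These relations pass to every $\psi_k^e$, and therefore to $\theta_\alpha^e(f)$.

(b) If $f\notin H^\alpha$, Fatou's lemma gives $B_{\rm WK}(h)/h^{2\alpha}\to\infty$. Each fixed term of the series in (3) is $O(h^{2\alpha})$, and is therefore negligible compared with $B_{\rm WK}(h)$. Since $\psi_k^e\to1$, we obtain $B_e(h)\sim B_{\rm WK}(h)$ for each $e$. The conclusion follows from (13). ■
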